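# A Schubert Calculus Approach to the Metric Upgrade in Range-Only SLAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral range-only SLAM factors a matrix of squared ranges and then applies a metric upgrade, which fits a quadric to the landmarks. We ask what happens when landmarks and robot positions share this job and there are just enough of them. For exact, complete, generic ranges in dimension $d\ge2$, without odometry, we show that the number of complex solutions is a sum of two of Schubert's characteristic numbers of quadrics. This explains the counts 8, 38 and 42, previously found by computer algebra, and extends them to every dimension. With equal proportions of landmarks and positions, the count grows with $d$ by a factor of $\pi/2$ per point. The Galois group is always the full symmetric group, so these minimal problems have no solution in radicals. Finally, in high dimension, exponentially many of the solutions can be real maps.

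## 1 Introduction

In range-only SLAM, a robot stops at $T$ unknown positions and measures its distance to $N$ unknown landmarks. Boots and Gordon (2012) recover both point sets from a low-rank factorization of the squared ranges. The factorization leaves a linear ambiguity, which they remove by fitting a quadric through nine or more landmarks.

That fit is in closed form, but it ignores half of the available constraints: each robot position supplies a *tangent plane* of the same quadric. With both kinds of constraint, and with $N,T\ge d+1$, a generic map in $\mathbb R^d$ is determined up to finitely many choices as soon as $N+T$ reaches

$$D=\tfrac12(d+1)(d+2).$$

We call a problem with $N,T\ge d+1$ and $N+T=D$ *minimal*. How many maps fit the data of a minimal problem, and can they still be found in closed form? The counts we know of come from machine computations for $d=2$ and $d=3$.

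We treat all $d\ge2$ at once, for exact, complete, generic ranges and no odometry. First, we give a formula for the number of complex maps, and show that it also holds on a sphere. Second, we find its exponential growth rate. Third, we show that no minimal problem is solvable in radicals, while one more landmark or stop makes all squared distances rational in the data. Fourth, we show that the number of real maps can be exponential when $d$ is large, and we count the solutions when the height of the receiver is unknown.

Section 2 reviews background, Section 3 presents the results, and Section 4 gives numerical values. The Appendix contains the proofs.

## 2 Background

Three areas are relevant: factorization methods for range data, rigidity theory, and the enumerative geometry of quadrics.

### 2.1 Factorization and Self-Calibration

Our problem is also known as time-of-arrival self-calibration. Pollefeys and Nistér (2008) give a linear upgrade in three dimensions when one side has ten points. Stewénius (2005) and Kuang et al. (2013) study the minimal problems with Gröbner bases. They find 8 solutions for $(N,T)=(3,3)$ in the plane, and 38 and 42 solutions for $(4,6)$ and $(5,5)$ in space. The equations of Section 3.1 are a symmetric rewriting of theirs.

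### 2.2 Rigidity and Realization Counts

A map is a realization of the complete bipartite graph $K_{N,T}$. For $N,T\ge d+1$, a generic realization is flexible if $N+T<D$ (Bolker and Roth, 1980) and unique if $N+T>D$ (Connelly et al., 2021). So the minimal problems are the remaining case.

For general minimally rigid graphs there are upper bounds on the number of realizations (Borcea and Streinu, 2004) and a recursion in the plane (Capco et al., 2018). The Euclidean count never exceeds the spherical one, and it can be smaller (Dewar and Grasegger, 2024). Owen and Power (2007) rule out solutions in radicals for 3-connected planar Laman graphs. We know of no earlier formula or Galois group for $K_{N,T}$ in general dimension.

### 2.3 Characteristic Numbers of Quadrics

For $i+j=D-1$, let $S(i,j)$ be the number of smooth quadrics in complex projective space $\mathbb P^d$ through $i$ general points and tangent to $j$ general hyperplanes. These positive integers go back to Schubert (1879). They are the multidegrees of the map $[F]\mapsto[F^{-1}]$ on symmetric matrices of size $d+1$. Sturmfels and Uhler (2010) tabulate them as maximum likelihood degrees, and Manivel et al. (2024) give explicit formulas.

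Our quadrics are paraboloids in one dimension higher, so these results do not apply directly. We connect the two problems through the Lagrangian Grassmannian, whose relation to quadrics is described by Thaddeus (1999).

## 3 The Two-Sided Metric Upgrade

Throughout, $d\ge2$. A *map* is a list of landmarks $m_n$ and stops $x_t$, taken up to translations and orthogonal transformations. A *complex map* is the same over $\mathbb C$, with $|z|^2=z\cdot z$. *Generic* means outside a proper algebraic subset.

### 3.1 Metric Upgrade as Legendre Duality

Let $Y_{nt}=\frac12|m_n-x_t|^2$. The matrix

$$Y_{nt}-Y_{n1}-Y_{1t}+Y_{11}=-(m_n-m_1)\cdot(x_t-x_1)$$

has rank $d$. So linear algebra gives a factorization

$$Y_{nt}=\alpha_n+\beta_t-u_n\cdot v_t, \tag{1}$$

in which the $u_n$ and the $v_t$ each affinely span $d$-space. We call $(u_n,\alpha_n,v_t,\beta_t)$ the *data*.

Consider a quadratic function with invertible symmetric $K$, and its Legendre transform:

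$$f(u)=\tfrac12u^\top Ku+b\cdot u+\tfrac c2,\qquad f^*(v)=\tfrac12(v-b)^\top K^{-1}(v-b)-\tfrac c2.$$

Such functions have $D$ parameters. We claim that complex maps correspond one-to-one to solutions of

$$f(u_n)=\alpha_n\quad(n\le N),\qquad f^*(v_t)=\beta_t\quad(t\le T). \tag{2}$$

Given a solution, write $K=A^\top A$ and put $m_n=Au_n$, $x_t=A^{-\top}(v_t-b)$. Then

$$\tfrac12|m_n-x_t|^2=f(u_n)+f^*(v_t)-u_n\cdot v_t=Y_{nt}.$$

Conversely, two factorizations of a rank-$d$ matrix differ by an invertible $A$. So after a translation every map has this form, and exactly one $c$ gives (2). The matrix $K$ determines $A$ up to an orthogonal factor. For real data, real maps correspond to real solutions with $K\succ0$.

Geometrically, (2) says that the graph of $f$ passes through $N$ points and touches $T$ hyperplanes.

### 3.2 Counting Maps

For $N+T=D$, define

$$\mu(N,T)=S(N-1,T)+S(N,T-1),$$

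where a term with a negative argument is zero.

**Theorem 1.** *A generic minimal problem has exactly $\mu(N,T)$ complex maps. The same holds on the unit $d$-sphere, where the data are the inner products $m_n\cdot x_t$ and maps are taken up to orthogonal transformations.*

The argument (Secs. 6.1–6.2) has two pieces. The Legendre transform and matrix inversion are both changes of chart on a Lagrangian Grassmannian. A dimension count, which holds with no room to spare, then shows that the two have the same multidegrees.

The count is also a volume. Put $r=d+1$, let $\Sigma$ be the set of real positive semidefinite $r\times r$ matrices of trace at most one, and let $\Delta(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)$.

**Theorem 2.** *The number $\mu(N,T)$ is the mixed volume of $N$ copies of $\Sigma$ and $T$ copies of $-\Sigma$, divided by the volume of $\Sigma$. For $\xi,\eta>0$,*

$$P(\xi,\eta):=\sum_{N+T=D}\mu(N,T)\,\xi^N\eta^T=\frac{2^{r(r-1)/2}}{\prod_{j=1}^rj!}\int_{\mathbb R^r}|\Delta(\lambda)|\prod_ie^{-V(\lambda_i)}\,d\lambda, \tag{3}$$

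*where $V(\lambda)=\max(\lambda/\xi,-\lambda/\eta)$. If $d\to\infty$ and $N/D\to\rho\in(0,1)$, then*

$$\mu(N,T)^{1/(N+T)}\longrightarrow\inf_{0<\xi<1}\frac{\pi\,\xi^{1-\rho}(1-\xi)^{\rho}}{\sin\pi\xi}.$$

*For $\rho=\frac12$ the limit is $\pi/2$.*

### 3.3 Closed Forms and Eigenvalue Solvers

Let $\mathcal Y$ be the variety of matrices of the form (1), and let $\mathbb C(\mathcal Y)$ be its field of rational functions.

**Theorem 3.** *For every minimal problem, the Galois group of the maps over $\mathbb C(\mathcal Y)$ is the symmetric group on $\mu(N,T)$ letters. The quantity $|m_1-m_2|^2$ has degree $\mu(N,T)$ over $\mathbb C(\mathcal Y)$ and cannot be expressed in radicals. If instead $N,T\ge d+1$ and $N+T>D$, all squared distances in a generic map are rational functions of $Y$.*

So in the plane, with at least three points on each side, a closed-form upgrade exists exactly when there are at least seven points in total.

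Theorem 3 also limits spectral solvers for minimal problems. A matrix whose entries are rational in $Y$, and which has $|m_1-m_2|^2$ as an eigenvalue, must have at least $\mu(N,T)$ rows.

### 3.4 Extensions: Real Maps and Unknown Receiver Height

**Real maps.** A solver must handle all the complex solutions, but only real maps can mislead the robot. These can also be numerous.

**Theorem 4.** *Let $d$ be sufficiently large and let $(N,T)$ be minimal. Let $k$ be the largest integer with $2k\le d$ and $k(k+1)/2\le\min(N,T)$. Then on a nonempty open set of real configurations, at least $1.13^{k(k-1)/2}$ real maps fit the same ranges.*

When $N/D\to\frac12$, this eventually exceeds $1.03^{N+T}$. The theorem says nothing about $d=2$ or $3$.

**Unknown receiver height.** Boots and Gordon point out that the receiver may be mounted at a different height from the transmitters. An unknown offset $h$ changes the data to $Y_{nt}=\frac12(|m_n-x_t|^2+h^2)$, and calls for one more point.

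**Theorem 5.** *If $N,T\ge d+1$ and $N+T=D+1$, a generic problem with unknown offset has exactly $S(N-1,T-1)$ complex solutions, each consisting of a map and a value of $h^2$.*

In the plane, three landmarks and four stops therefore give four solutions. Unlike the minimal problem with known height, this one is solvable in radicals.

## 4 Numerical Examples

The table combines Theorem 1 with the values of $S$ in Sturmfels and Uhler (2010). The first three rows agree with the machine computations of Section 2.1.

| $d$ | $(N,T)$ | Schubert numbers | Complex maps |
|---|---|---|---|
| 2 | (3, 3) | 4 + 4 | 8 |
| 3 | (4, 6) | 17 + 21 | 38 |
| 3 | (5, 5) | 21 + 21 | 42 |
| 4 | (5, 10) | 86 + 137 | 223 |
| 4 | (6, 9) | 137 + 188 | 325 |
| 4 | (7, 8) | 188 + 212 | 400 |
| 5 | (10, 11) | 2886 + 3054 | 5940 |

Eq. (3) can be checked by hand for $d=2$. The regions with zero and one negative coordinate contribute $\xi^6$ and $3\xi^5\eta+6\xi^4\eta^2+4\xi^3\eta^3$. Adding their mirror images gives the coefficients $1,3,6,8,6,3,1$. These are the sums of neighbors in Schubert's sequence $1,2,4,4,2,1$ for conics.

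## 5 Conclusion

We counted the complex solutions of every generic minimal range-only problem, found their growth rate, and showed that none of these problems has a solution in radicals. The key step is that the Legendre transform has the same multidegrees as matrix inversion. We have not determined the largest possible number of real maps, either asymptotically or among the 38 and 42 solutions in space.

## 6 Appendix

### 6.1 Counting with Multidegrees

Let $\Phi$ be a birational map of $\mathbb C^D$, and let $Z\subset\mathbb P^D\times\mathbb P^D$ be the closure of its graph. Its *multidegrees* are the intersection numbers $Z\cdot H^NH'^T$, where $H,H'$ are the hyperplane classes and $N+T=D$. They bound the number of isolated points in any intersection of $Z$ with $N$ and $T$ hyperplanes (Fulton, 1998, Ch. 12).

Equality holds for suitable special hyperplanes. Suppose that they are generic members of irreducible families, where no point lies on all the members of a family. Each such hyperplane lowers the dimension of any given subvariety, so $D$ of them miss the boundary of $Z$. If their constant terms vary freely, the intersection is also transverse, by Sard's theorem. Its size is then the multidegree.

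Write $f(u)=\frac12\hat u^\top F\hat u$ and $f^*(v)=\frac12\hat v^\top\Phi_1(F)\hat v$, where $\hat u=(u,1)$, $\hat v=(v,1)$ and

$$F=\begin{pmatrix}K&b\\b^\top&c\end{pmatrix},\qquad \Phi_1(F)=\begin{pmatrix}K^{-1}&-K^{-1}b\\-b^\top K^{-1}&b^\top K^{-1}b-c\end{pmatrix}.$$

No point of $\mathbb P^D$ lies on all the hyperplanes $\frac12\hat u^\top F\hat u=\alpha$. So for generic data, the number of solutions of (2) is a multidegree of $\Phi_1$. This holds for all $N+T=D$, minimal or not.

On the sphere, factor the data as $u_n\cdot v_t$ in $\mathbb C^r$. As in Section 3.1, maps correspond to symmetric $F$ with $u_n^\top Fu_n=1$ and $v_t^\top F^{-1}v_t=1$. Rescaling $u_n$ and $v_t$ varies the constant terms. So the spherical count is a multidegree of $\Phi_0(F)=F^{-1}$, viewed as a map of $\mathbb C^D$.

These multidegrees will turn out to be positive. Hence configurations and data both have dense image in the variety of measurement matrices, and generic configurations give the same count as generic data.

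### 6.2 Proof of Theorem 1

**Step i: the multidegrees of $\Phi_0$ are $\mu(N,T)$.** This is clear if $N$ or $T$ is zero. Otherwise, take general linear conditions $\ell_n(F)=1$ and $\ell'_t(F^{-1})=1$. Their differences are $N-1$ and $T-1$ homogeneous conditions. These cut out a curve $C$ in the closed graph of $[F]\mapsto[G]=[F^{-1}]$.

A point of $C$ can be scaled to satisfy the last two conditions exactly when the function

$$\ell_1(F)\,\ell_1'(F^{-1})=\frac{r\,\ell_1(F)\,\ell_1'(G)}{\operatorname{tr}FG}$$

equals 1, and the scaling is then unique. The denominator vanishes only at the finitely many boundary points of $C$, where the general numerator does not. So the function has degree $C\cdot(H+H')=S(N,T-1)+S(N-1,T)$. The value 1 is general, because $\ell_1$ can be rescaled with the differences held fixed.

**Step ii: both maps are changes of chart.** Let $X$ be the variety of Lagrangian subspaces of the symplectic space $\mathbb C^r\times\mathbb C^r$, with coordinates $(y,z)$. It is smooth and projective, of dimension $D$. The Lagrangians transverse to $L=\{y=0\}$ are the graphs $z=Fy$ with $F$ symmetric. Let $\Gamma\subset X\times\mathbb P^D$ be the closure of the set of pairs $(\operatorname{graph}F,F)$.

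For a symplectic matrix $g$, put $L'=gL$ and

$$Z_g=\{(M,p,p'):\ (M,p)\in\Gamma,\ (g^{-1}M,p')\in\Gamma\}\subset X\times\mathbb P^D\times\mathbb P^D.$$

Over the open set of $M$ transverse to both $L$ and $L'$, this is the graph of a change of chart. Up to signs, there are two cases of interest:

- If $g$ exchanges all $r$ coordinates of $y$ with those of $z$, the change of chart is $\Phi_0$, and $L\cap L'=0$.
- If $g$ exchanges only the first $d$, the change of chart is $\Phi_1$, and $L\cap L'$ is a line.

**Step iii: in both cases, the rest of $Z_g$ has dimension less than $D$.** The stabilizer of $L$ acts affinely on $F$, so it acts on $\Gamma$. Its orbits on $X$ are the sets $X_i=\{M:\dim M\cap L=i\}$, of codimension $\binom{i+1}2$. The boundary of $\Gamma$ has dimension less than $D$. So for $i\ge1$, every fiber of $\Gamma$ over $X_i$ has dimension at most $\binom{i+1}2-1$.

Define $X_j'$ in the same way from $L'$. If exactly one of $i,j$ is zero, the part of $Z_g$ over $X_i\cap X'_j$ embeds in the boundary of $\Gamma$. For $i,j\ge1$, it suffices to prove

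$$\dim(X_i\cap X_j')\le D-\tbinom{i+1}2-\tbinom{j+1}2+1. \tag{4}$$

Suppose that $L\cap L'=0$. Transverse pairs of Lagrangians form a single dense orbit, so Kleiman's theorem on generic translates gives (4), even without the final $+1$.

Suppose that $E=L\cap L'$ is a line. Send each Lagrangian $M$ to

$$\bar M=\big((M\cap E^\perp)+E\big)/E.$$

This is a point of the Lagrangian Grassmannian of $E^\perp/E$, which has dimension $D-r$. There $\bar L$ and $\bar L'$ are transverse, so the previous case applies.

*Case $M\not\supset E$.* Then $\bar M$ meets $\bar L$ and $\bar L'$ in dimensions $i$ and $j$. Given $\bar M$, we recover $M$ by choosing a hyperplane in the preimage of $\bar M$, and then one of the pencil of Lagrangians through that hyperplane. This takes $r$ parameters, so (4) again holds without the $+1$.

*Case $M\supset E$.* Then $\bar M$ determines $M$, and it meets $\bar L$ and $\bar L'$ in dimensions $i-1$ and $j-1$. These intersections are independent subspaces of $\bar M$, so $i+j-2\le r-1$. The locus therefore has dimension at most

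$$D-r-\tbinom i2-\tbinom j2=D-\tbinom{i+1}2-\tbinom{j+1}2+(i+j-r),$$

and $i+j-r\le1$. This proves (4).

**Step iv: comparing classes.** The set $Z_g$ is the intersection of two $2D$-dimensional subvarieties of a smooth $3D$-dimensional variety. So each of its components has dimension at least $D$. By step iii, $Z_g$ is the closure of its open part, where the intersection is transverse.

The class of $Z_g$ is therefore the product of the classes of the two subvarieties. This product does not depend on $g$, because the symplectic group is connected. So $\Phi_0$ and $\Phi_1$ have the same multidegrees, and step i finishes the proof. ∎

### 6.3 Proof of Theorem 2

**The volume formula.** This is an instance of Brion's (1989) degree formula, which we derive directly for $\Phi_0$. The regular functions on invertible symmetric matrices decompose under $GL_r$ as $\bigoplus_\lambda W_{2\lambda}$. Here $\lambda$ runs once over the nonincreasing integer vectors, and $W_{2\lambda}$ is irreducible with highest weight $2\lambda$. The polynomials of degree $p$ correspond to nonnegative $\lambda$ with sum $p$.

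Let $A_{p,q}$ be spanned by products of polynomials of degree at most $p$ in $F$ and at most $q$ in $F^{-1}$. Write $|\lambda_+|$ and $|\lambda_-|$ for the sums of the positive and negative parts of $\lambda$. Then $A_{p,q}$ contains $W_{2\lambda}$ exactly when

$$|\lambda_+|\le p,\qquad|\lambda_-|\le q.$$

These conditions are necessary because they hold for half of the weight of each monomial. They are sufficient because we can multiply a highest weight vector in $F$ by one in $F^{-1}$.

Now $\dim A_{p,q}$ is the Hilbert function of the graph of $\Phi_0$. By Weyl's dimension formula, the leading term of $\dim W_{2\lambda}$ is a constant times $\Delta(\lambda)$. Comparing leading terms gives

$$\sum_{N+T=D}\mu(N,T)\frac{p^Nq^T}{N!\,T!}=c_r\int_{|\lambda_+|\le p,\ |\lambda_-|\le q}|\Delta(\lambda)|\,d\lambda. \tag{5}$$

The integral is a constant times the volume of $p\Sigma-q\Sigma$, written in terms of eigenvalues. Since $\mu(D,0)=1$, this proves the mixed volume formula. By the Alexandrov–Fenchel inequality, $\mu(N,D-N)$ is log-concave in $N$.

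To get (3), integrate (5) against $e^{-p/\xi-q/\eta}/(\xi\eta)$. The constant comes from letting $\eta\to0$ and using the Laguerre–Selberg integral

$$\int_{\mathbb R_+^r}|\Delta(\lambda)|\,e^{-\sum\lambda_i}\,d\lambda=2^{-r(r-1)/2}\prod_{j=1}^rj!.$$

**The growth rate.** Take $\xi+\eta=1$, and let $I_\beta=\int|\Delta|^\beta\prod_ie^{-\beta V(\lambda_i)}\,d\lambda$. We use the standard limit for the free energy of a log-gas (Anderson et al., 2010, Sec. 2.6). For continuous $V$ of linear growth and $\beta>0$,

$$\frac1{r^2}\log\int|\Delta|^\beta e^{-\beta r\sum V(\lambda_i)}d\lambda\ \to\ -\beta\inf_\nu\Big(\int V\,d\nu-\tfrac12\iint\log|s-s'|\,d\nu\,d\nu\Big),$$

where $\nu$ ranges over probability measures. Since our $V$ is positively homogeneous, rescaling $\lambda$ by $r$ gives

$$\log I_1=\tfrac12\log I_2+o(r^2).$$

We evaluate $I_2$ by the Hankel determinant method of Korepin and Zinn-Justin (2000). The weight $w(\lambda)=1/(e^{\lambda/\xi}+e^{-\lambda/\eta})$ lies between $\frac12e^{-V}$ and $e^{-V}$, and

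$$\int e^{s\lambda}w(\lambda)\,d\lambda=\pi\xi\eta\,\csc(\pi\xi+\pi\xi\eta s).$$

The determinants $\tau_r=\det(\csc^{(i+j)})_{0\le i,j<r}$ satisfy Sylvester's identity $\tau_{r+1}\tau_{r-1}=\tau_r^2(\log\tau_r)''$. By induction, $\tau_r=\csc^{r^2}\prod_{j<r}(j!)^2$. Heine's formula then gives

$$\int\Delta^2\prod_iw(\lambda_i)\,d\lambda=r!\prod_{j<r}(j!)^2\cdot\Big(\frac{\pi\xi\eta}{\sin\pi\xi}\Big)^{r^2}.$$

Up to a factor $e^{O(r)}$, the left side is $2^{r^2}I_2$. Substituting into (3), the factorials and powers of two cancel to leading order, leaving

$$P(\xi,1-\xi)^{1/D}\to\frac{\pi\xi(1-\xi)}{\sin\pi\xi}. \tag{6}$$

Finally, interpolate $D^{-1}\log\mu(N,D-N)$ linearly to a concave function $\phi_d$ of $\rho=N/D$. Then

$$\max_\rho\big(\phi_d(\rho)+\theta\rho\big)=D^{-1}\log P(e^\theta,1)+o(1).$$

By (6) and homogeneity, these convex functions converge pointwise to a finite function $\Lambda(\theta)\ge\max(0,\theta)$. Their conjugates therefore converge locally uniformly on $(0,1)$, which means that $\phi_d(\rho)\to\inf_\theta(\Lambda(\theta)-\rho\theta)$. Setting $e^\theta=\xi/(1-\xi)$ gives the stated limit. For $\rho=\frac12$, convexity and symmetry put the infimum at $\xi=\frac12$. ∎

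### 6.4 Proof of Theorem 3

We follow Harris (1979): the Galois group is the monodromy group, and a doubly transitive group that contains a transposition is symmetric. It suffices to work over the space of data, since pulling back from $\mathcal Y$ can only shrink the group.

**Step i: pairs of solutions.** Suppose that $f\ne\tilde f$ both satisfy $J$ equations of the form (2). Each $u_n$ lies on $\{f=\tilde f\}$, and each $v_t$ lies on $\{f^*=\tilde f^*\}$. Both sets have dimension at most $d-1$. So a family of pairs of dimension $e$, together with all compatible data, has dimension at most

$$e+(d-1)J. \tag{7}$$

If $J=N+T>D$, then $2D+(d-1)J$ is less than $D+dJ$, the dimension of the set of data with one marked solution. So a generic configuration has no second complex solution. This recovers the uniqueness cited in Section 2.2, and proves the last claim of the theorem.

If $J=D$, the data have dimension $(d+1)D$. By (7), a component of the set of pairs and data can dominate the data only if it dominates the space of pairs. For a generic pair both quadrics are irreducible, since $d\ge2$. So there is just one such component, and the group is doubly transitive.

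**Step ii: a curve of solutions.** Fix generic data for all the equations except $f(u_N)=\alpha_N$. Their solutions form a smooth curve $C$. Let $f_s$ be a local parametrization, and let $g_s=\partial_sf_s$.

The derivative of $f^*(v_t)$ in the direction $g$ is $-g(w_t)$, where $w_t=K^{-1}(v_t-b)$. So at a general point of $C$, the polynomial $g_s$ vanishes at the $D-1$ general points $u_1,\dots,u_{N-1},w_1,\dots,w_T$. It is therefore a general quadric, and in particular irreducible.

This quadric is not constant along any component of $C$. Otherwise that component would be part of a line $f+sg$, on which $(f+sg)^*(v_1)$ is constant. But the second derivative of this quantity is $\nabla g(w_1)^\top K^{-1}\nabla g(w_1)$, which is nonzero for general $K$.

For $u\in\mathbb C^d$, define $h_u:C\to\mathbb C$ by $h_u(f)=f(u)$. Its critical points are given by $g_s(u)=0$. The moving quadrics sweep out a dense subset of $\mathbb C^d$, so critical points exist for general $u$. They are simple, because $\{g_s=\partial_sg_s=0\}$ has dimension at most $d-2$ at all but finitely many points of $C$.

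**Step iii: the critical values are distinct.** At each of the finitely many ends of $C$, either $f$ tends to a polynomial with singular $K$, or $h_u$ has a pole for general $u$. We claim that, for general $u$, no critical value is shared with another critical point or with an end.

Suppose otherwise. Then on an open set of $u$ there are a critical point $f_u$, and a different critical point or fixed limit $\tilde f_u$, such that $q_u=f_u-\tilde f_u$ vanishes at $u$. Differentiate the identity $q_u(u)=0$. The terms from moving $f_u$ and $\tilde f_u$ vanish by criticality, so $\nabla q_u(u)=0$ as well. The map $u\mapsto(f_u,\tilde f_u)$ is not constant, so it has generic rank one or two.

*Rank one.* Then $q_u$ is singular along a hypersurface, so it is the square of an affine function. It vanishes at $u_1,\dots,u_d$, since $N-1\ge d$. So $u$ lies in the hyperplane through these points, which is false for general $u$.

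*Rank two.* Then $q_u$ is singular along a set of dimension $d-2$, so its matrix has rank at most two. Thus $C\times C$ contains a surface of pairs whose difference has rank at most two. Since $r\ge3$, all such pairs form a family of dimension at most $2D-1$. By (7) with $J=D-1$, these pairs and their data have dimension at most $(d+1)(D-1)+1$. The fixed data range over a space of dimension $(d+1)(D-1)$, so generic data admit at most a curve of such pairs. This is a contradiction.

Now take $u_N$ general, and move $\alpha_N$ around a critical value of $h_{u_N}$. This exchanges two solutions and fixes the rest. So the group is symmetric.

**Step iv: consequences.** Symmetry and log-concavity give $\mu(N,T)\ge\mu(D-1,1)=d+1$. Together with the table for $d\le3$, this shows that $\mu(N,T)\ge5$. So the group is not solvable.

If $|m_1-m_2|^2$ were rational in $Y$, then by symmetry all squared distances between landmarks would be. These determine $K$, and then $b$ and $c$, which contradicts $\mu>1$. The stabilizer of one solution is a maximal subgroup, so $|m_1-m_2|^2$ generates the whole field of that solution. ∎

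### 6.5 Proof of Theorem 4

By symmetry, assume $T\le N$. Put $s=k(k-1)/2$.

**Step i: reduction to orthogonal matrices.** Split $\mathbb R^d$ into blocks of sizes $k$, $k$ and $d-2k$. For $O\in O(k)$, let $f_O(u)=\frac12u^\top K_Ou$, where

$$K_O=\begin{pmatrix}I&\frac12O\\\frac12O^\top&I\end{pmatrix}\oplus I\succ0.$$

Fix vectors $y_1,z_1,\dots,y_s,z_s\in\mathbb R^k$. We use three groups of points, $D$ in all.

1. Landmarks $u_n$ at $0$, at all $\pm e_i$, and at all $e_i+e_j$ with $i<j$, except when $j$ is in the second block and $i$ is in the first or second.
2. Stops $v_t$ at $e_i$ and $e_i+e_j$, for $i<j$ ranging over the first block. There are $k(k+1)/2$ of these.
3. The $s$ points $e_i+e_j$ within the second block, and the $s$ points $(y_i,z_i,0)$. Each may be a landmark or a stop.

For large $d$ we have $0\le T-k(k+1)/2\le2s$. Indeed, by the choice of $k$, either $T-k(k+1)/2\le k$, or else $d\le2k+1$ and $T\le D/2=k^2+O(k)$. So we can assign the third group to give exactly $T$ stops.

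All matrices $O$ satisfying

$$y_i^\top Oz_i=0\qquad(i\le s) \tag{8}$$

give the same values of $f_O$ and $f_O^*$ at these points. We take these values as the data.

Each nondegenerate solution of (8) gives a nondegenerate solution of (2). To see this, note that near $f_O$ the first two groups transversally cut out the manifold

$$b=0,\qquad c=0,\qquad K=\begin{pmatrix}I&\frac12OB^{1/2}\\\frac12B^{1/2}O^\top&B\end{pmatrix}\oplus I,$$

where $O$ is orthogonal and $B$ has unit diagonal. The second diagonal block of $K^{-1}$ is $\frac43B^{-1}$. So, to first order at $B=I$, the points $e_i+e_j$ of the third group fix $B$, whether they are landmarks or stops. With $B=I$, the remaining equations reduce to (8).

Nondegenerate solutions with $K\succ0$ persist under small changes of the data. We may therefore perturb the data to be generic, and take any one solution as the true map. All nearby configurations then have at least as many real maps.

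**Step ii: Eq. (8) can have many solutions.** We average over random equations, in the spirit of Bürgisser and Lerario (2020). Choose all the vectors independently, with $y_i$ standard Gaussian and $z_i$ uniform on the unit sphere. The solutions are almost surely nondegenerate. By the Kac–Rice formula, their expected number is

$$\operatorname{vol}(O(k))\,(2\pi)^{-s/2}\,\mathbb E|\det M|. \tag{9}$$

Here row $i$ of $M$ is the functional $W\mapsto y_i^\top Wz_i$ on skew matrices, which carry the norm $|W|^2=\sum_{a<b}W_{ab}^2$. No conditioning is needed, because $Wz_i\perp z_i$. For this norm, $\operatorname{vol}(O(k))=\prod_{j=1}^k\operatorname{vol}(\mathbb S^{j-1})$.

The nonzero singular values of $W$ come in equal pairs. So concavity of the square root gives

$$\mathbb E|Wz|\ge|W|\,\mathbb E\sqrt{z_{(1)}^2+z_{(2)}^2}\ge|W|\sqrt{\pi/(2k)},$$

where $z_{(1)},z_{(2)}$ are two coordinates of $z$. A determinant is linear in each row. Hence replacing the rows of $M$, one at a time, by Gaussian rows with entries of variance $\pi/(2k)$ cannot increase $\mathbb E|\det M|$. Thus

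$$\mathbb E|\det M|\ge\Big(\frac\pi{2k}\Big)^{s/2}\,\frac{2^{s/2}\,\Gamma\!\left(\frac{s+1}2\right)}{\sqrt\pi}.$$

By Stirling's formula, $\operatorname{vol}(O(k))^{1/s}\sim e^{1/4}\sqrt{2\pi e/k}$. So the $s$th root of (9) is at least

$$e^{1/4}\sqrt\pi/2-o(1)=1.137\ldots-o(1).$$

Since $k\to\infty$ with $d$, some choice of the vectors gives at least $1.13^s$ nondegenerate solutions. ∎

### 6.6 Proof of Theorem 5

With an unknown offset, the argument of Section 3.1 leaves only the differences

$$f(u_n)-f(u_1)=\alpha_n-\alpha_1,\qquad f^*(v_t)-f^*(v_1)=\beta_t-\beta_1. \tag{10}$$

Each solution $(K,b)$ determines $h^2$. The first equations are linear in $(K,b)$, and the second are linear in $\Psi(K,b)=(K^{-1},K^{-1}b)$. By Section 6.1, the generic number of solutions is the multidegree $S'(N-1,T-1)$ of the birational map $\Psi$ of $\mathbb C^{D-1}$. We show that $S'=S$.

For the upper bound, put $z=K^{-1}b$. The inverse of $\begin{pmatrix}K&\epsilon b\\\epsilon b^\top&1\end{pmatrix}$ is proportional to

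$$\begin{pmatrix}(1-\epsilon^2b\cdot z)K^{-1}+\epsilon^2zz^\top&-\epsilon z\\-\epsilon z^\top&1\end{pmatrix}.$$

So, in rescaled coordinates, projective inversion tends to $\Psi$ as $\epsilon\to0$. Nondegenerate solutions persist for small $\epsilon$, and hence $S'(i,j)\le S(i,j)$.

For the lower bound, take any $N,T\ge1$ with $N+T=D$. Then (10) cuts out a curve in the graph of $\Psi$. The solutions of (2) correspond to the points of this curve with $f(u_1)+f^*(v_1)=\alpha_1+\beta_1$. This equation has bidegree $(1,1)$ in $(K,b)$ and $\Psi(K,b)$. By Sections 6.1–6.2 and Bézout's theorem,

$$S(N-1,T)+S(N,T-1)=\mu(N,T)\le S'(N-1,T)+S'(N,T-1).$$

Together with the upper bound, this forces $S'=S$ for all arguments. ∎
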